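\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\newenvironment{proof}{\par\noindent{\bf Proof:}}{\hfill\rule{4pt}{8pt}\par\medskip}
\newtheorem{lemma}{Lemma}
\newcommand{\result}[2]{\par\medskip\noindent{\bf Result #1}: #2\par\medskip}
\newcommand{\PSPACE}{\mathit{PSPACE}}

\newcommand{\resA}{\result{A}{There is a constant $w$ such that TeamEnvVer is
$\PSPACE$-complete even when every robot uses $\rho$ (so that $h=|Q|=r=1$),
$\#_{ec}=0$, the environment is blank and has $w$ rows, and the target is that one
given square be occupied. In the instances that establish hardness, the run never
fails, each robot stays inside a $2\times 2$ set of squares, and if the target is
reached then the team eventually comes to rest with the target square occupied.}}

\newcommand{\resB}{\result{B}{Fix the sensory radius $r\geq 0$ and a bound
$\tau\geq 1$ on the number of square-types. When $|Q|=1$ and $\#_{ec}=0$, both for
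$h=1$ and for unrestricted $h$, TeamEnvVer is
\begin{enumerate}
\item in $P$ if $r=0$ and $\tau\leq 3$;
\item $NP$-complete if $r=0$ and $\tau\geq 4$; and
\item $\PSPACE$-complete if $r\geq 1$.
\end{enumerate}}}

\newcommand{\resC}{\result{C}{RepVer is solvable in space $O(|E|)$ and,
unconditionally, is not solvable in space $o(|E|)$. It is solvable in time
$2^{O(|E|)}$ and, if the Exponential Time Hypothesis holds, is not solvable in time
$2^{o(|E|/\log|E|)}$.}}

\newcommand{\resD}{\result{D}{The following hold for the decision versions of the
design problems in blank environments when $|Q|=r=1$ and $\#_{ec}=0$.
\begin{enumerate}
\item For $h=1$, TeamDesLS with library $\{\rho\}$ and ContDesLS with library
      $L_\rho$ are $\PSPACE$-complete, even with a constant number of rows.
\item For $h=1$, TeamDesLS$_{res}$ with library $\{\rho\}$ and ContDesLS$_{res}$
      with library $L_\rho$ are $P$-complete under logspace reductions.
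\item For $h=2$, TeamDesLS$_{res}$ with library $\{\rho,\rho'\}$ is $NP$-complete.
\end{enumerate}}}

\newcommand{\resE}{\result{E}{If RepVer is polynomial-time approximable in sense
(1), (2), or (3), then $\PSPACE$ equals $P$, $BPP$, or $ZPP$, respectively.}}

\begin{document}

\begin{center}
{\large\bf Verifying Teams of Identical Memoryless Agents \\
on a Blank Grid is PSPACE-Complete}

\vspace*{0.2in}

Claude. Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\bf Abstract}:
Wareham showed that it is $NP$-hard to verify whether a synchronous team of identical
memoryless agents performs a given task on a grid, even if the agents never modify
the grid. His reduction uses a marked environment and a controller that contains the
formula to be satisfied. We show that neither is needed and that the problem is
$\PSPACE$-complete. This holds in a corridor of constant width with no markings or
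obstacles, for the task of occupying one given square, when all agents obey one fixed
rule: \emph{if exactly one of your four neighbouring squares is occupied, step away
from it; otherwise stay}. The sensory radius of this rule is the least possible,
unless $NP=\PSPACE$. Indeed, for memoryless agents that make no modifications, we
classify verification as polynomial-time solvable, $NP$-complete, or
$\PSPACE$-complete for every sensory radius and every number of square-types. The
construction also yields a tight unconditional space bound for verification,
completeness results for team and controller design from fixed libraries, and
inapproximability of verification under weaker assumptions than before.
\end{quote}

\section{Introduction}

One attraction of building a team from very simple agents is the hope that such a
team will be easy to analyze. Wareham \cite{War22} tested this hope in a model of
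finite-state robots that move synchronously on a grid. He proved that deciding
whether a team performs a task is $NP$-hard even if the team is homogeneous, its
members have no memory, and the environment is never modified. He also proved
$NP$-hardness for two related design problems. He then suggested looking for
tractability under further restrictions, in particular restrictions that defeat
those reductions. For verification, three questions stand out:

\begin{enumerate}
\item The controller in the reduction evaluates an entire 3SAT formula by sensing
      distant robots. Does the problem become easier for a small, fixed controller
      that senses only adjacent squares?
\item The robots in the reduction learn their roles from markings on the ground. Does
      the problem become easier in an environment with no features at all?
\item Is $NP$ the right level of difficulty?
\end{enumerate}

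\noindent
We answer all three at once. Verification is $\PSPACE$-complete in a blank corridor of
constant width for a single controller, under which a robot with exactly one neighbour
steps away from that neighbour and every other robot stays put. Everything that
varies in the computation is encoded in the starting positions. We also determine
what happens when robots cannot sense their neighbours, and draw consequences for
design and approximation.

The closest earlier work is \cite{War22} and the analyses of distributed construction
on which it builds \cite{War19,WHVR23,WV18}; see also the classical and parameterized
analyses in \cite{WV22}. To our knowledge, none of these gives hardness for a fixed
memoryless controller in a blank environment.\footnote{
$\PSPACE$-hardness of the \emph{unrestricted} problem is easy and is not our
contribution: one multi-state robot that rewrites a row of squares is a linear
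bounded automaton.}
Computation by simple moving entities is known in other models. The memoryless robots
of Di Luna et al.\ \cite{DFSV17} store data in real-valued distances, and the particles
of Becker et al.\ \cite{BD+17} are steered among obstacles by global signals. There are
also universal cellular automata with two states \cite{Ban70} and universal
number-conserving cellular automata \cite{Mor03}. These do not directly give robot
teams, since a robot cannot appear or vanish and must choose its move from its own
view alone.

Our construction borrows several ideas. The rule is a deterministic relative of the
conserved lattice gas \cite{RPV00} and of facilitated exclusion \cite{GLS20}. Gates
made from signals that annihilate each other go back to the Game of Life \cite{BCG82}.
Packaging gates as square blocks with a common delay is standard for cellular automata
(see \cite{MR26} for a recent example). What we add is a realization of signals,
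fan-out, crossings, and gates by this rule in which the robots return to their
starting squares, so that every component can be reused indefinitely.

\section{Methods}

We use the model of \cite{War22}, whose entities are as follows.

\begin{itemize}
\item {\bf Environments}: An environment $E$ is a rectangular grid of $|E|$ squares.
Each square is free or an obstacle and has a type from a set $E_T$. We call $E$
{\bf blank} if it has no obstacles and $|E_T|=1$. Two squares are {\bf adjacent} if
they share a side, and the {\bf neighbours} of a robot are the robots on adjacent
squares.

\item {\bf Robots}: A robot senses square-types and other robots within Manhattan
distance $r$; when $r=0$ it senses only the type of its own square. Its controller has
a state set $Q$ and transitions $(q,f,x,dir,q')$. Here $f$ is a propositional formula
over what is sensed, $x$ is a modification of a square at distance at most one, and
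$dir$ is a unit step in a compass direction or $stay$. Writing $x=*$ means that
nothing is modified, and $f=*$ marks a default transition, used when no other is
enabled. A robot with $|Q|=1$ is memoryless, i.e., a simple reflex agent.

\item {\bf Robot teams}: The robots of a team $T$ occupy distinct squares and act
simultaneously. The number of different controllers in $T$ is $h$. A run {\bf fails}
when two robots try to occupy or modify the same square, a robot hits an obstacle or
leaves $E$, the enabled transitions of a robot disagree, or the number of square-type
changes exceeds a given bound $\#_{ec}$.\footnote{
Our results do not depend on whether a robot with no enabled transition stays or
fails, or on whether a robot may enter a square as another leaves it.}

\item {\bf Tasks}: A task is given by a target, which is a condition on the current
configuration that can be checked in polynomial time. The team performs the task if
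the target holds at some time before any failure. Our upper bounds apply to all
targets. Our lower bounds only use targets that ask for given squares to be
occupied simultaneously.
\end{itemize}

\noindent
We study the three problems defined in \cite{War22}.

\medskip\noindent
{\sc Team / environment verification} (TeamEnvVer) \\
{\em Input}: An environment $E$, a team $T$ with initial positions, a target, and
$\#_{ec}$. \\
{\em Question}: Does $T$ perform the task?

\medskip\noindent
{\sc Controller design by library selection} (ContDesLS) \\
{\em Input}: An environment $E$, initial positions, a target, a library $L$ of
transition templates, and integers $r$, $|Q|$, $d$, $h$, and $\#_{ec}$. \\
{\em Output}: If there is one, a team that performs the task using $h$ controllers,
each with radius $r$, at most $|Q|$ states, and at most $d$ transitions from $L$ per
state.

\medskip\noindent
{\sc Team design by library selection} (TeamDesLS) \\
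{\em Input}: An environment $E$, a set $E_I$ of initial squares, a target, a library
$L$ of controllers, and integers $h$ and $\#_{ec}$. \\
{\em Output}: If there is one, a team that starts on $E_I$ and performs the task
using $h$ controllers from $L$.

\medskip\noindent
As in the proof of \cite[Result D]{War22}, the designer chooses which controller starts
on each square of $E_I$, and $E_I$ need not be connected. The subscript $res$ denotes
the version in which the task must be performed within $c_1(|E|+|Q|)^{c_2}$ steps. Our
results hold for all fixed $c_1,c_2\geq 1$. The decision version of a design problem
asks whether the requested team exists.

Our main controller is the {\bf repeller} $\rho$. Let $occ(u)$ say that there is a
robot at offset $u$ (this is $enval(e_{robot},u)$ in \cite{War22}). The repeller has one
state $q$, the default transition $(q,*,*,stay,q)$, and, for each of the four unit
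vectors $u$, the transition
\[
(q,\; occ(-u)\wedge\neg occ(u)\wedge\neg occ(u^\perp)\wedge\neg occ(-u^\perp),\;
 *,\; \mbox{step by } u,\; q),
\]
where $u^\perp$ is $u$ turned through a right angle. The rule is invariant under the
rotations and reflections of the grid, so it does not need a compass. Let $L_\rho$ be
the set of these five transitions. Let $\rho'$ be $\rho$ with one more transition: a
robot whose neighbours are exactly one to the north and one to the south steps east.

\section{Results}

We state our results here and prove them in the appendix. The main result replaces the
$NP$-hardness of \cite[Result A]{War22} by $\PSPACE$-completeness on a much smaller
class of instances.

\resA

\noindent
Hardness persists for larger $\#_{ec}$, since $\rho$ modifies nothing. It persists for
larger fixed $h$ and $|Q|$ as well, since idle robots can be placed away from the rest
of the team, as in \cite{War22}.

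In Result A the parameters $h$, $|Q|$, $\#_{ec}$, and $|E_T|$ all have their least
possible values. The radius can still be lowered to zero, and the next result says
exactly what that does.

\resB

Let RepVer be the restricted problem of Result A, with the initial positions given
as a bitmap of $E$. We take the constant $w$ large enough for the following result,
which uses the fact that our reduction from space-bounded computation has linear size.

\resC

We turn next to design. All libraries in the following result are fixed in advance.

\resD

\noindent
Part (2) shows that the polynomial-time algorithm for homogeneous team design
\cite[Result C]{War22} cannot be improved to an $NC$ algorithm unless $NC=P$. Part (3)
shows that the jump in difficulty at $h=2$ \cite[Result D]{War22} already occurs in
blank environments, for two radius-one controllers that agree on 15 of the 16
possible arrangements of neighbours.

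Finally, we consider the three senses of approximate solvability in \cite{War22}:

\begin{enumerate}
\item polynomial time, with at most polynomially many wrong answers per input length;
\item polynomial time, with a correct answer on each input with probability at least
      $2/3$; and
\item no wrong answers, with polynomial time on each input with probability at least
      $2/3$.
\end{enumerate}

\resE

\noindent
All three are therefore excluded if $BPP\neq\PSPACE$. This assumption is implied by the
pair $P\neq NP$ and $P=BPP$ used in \cite[Result E]{War22}.

\section{Discussion}

Unless $P=\PSPACE$, verification cannot be made tractable just by asking for tiny
controllers, nearest-neighbour sensing, narrow featureless environments, and
single-square targets, even all together. Nor is the difficulty due to collisions or
to long journeys, since our robots never collide and each visits at most four squares.
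Wareham observed that communication through the mere presence of agents can sometimes
stand in for modification of the environment \cite{War22}. Result A shows that,
as far as the complexity class of verification is concerned, the substitution is
complete: sensing the presence of adjacent agents already gives the difficulty of the
unrestricted problem.

These results have limits. They are worst-case statements about carefully arranged
initial positions, and our gates depend on exact synchrony. The constant $w$ is large,
and we have not tried to reduce it. Result D also does not supersede
\cite[Result B]{War22}, which shows $NP$-hardness of time-bounded controller design
when the library grows with the input.

Two kinds of restriction seem worth studying next. One is on the initial positions,
which might be required to be connected or be drawn at random. The other is on the
available moves: we do not know whether a memoryless radius-one controller that uses
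only two or three directions can be $\PSPACE$-hard to verify in a blank environment.

\newpage
\appendix

\section{Proofs of Results}

We begin with three lemmas about teams of repellers. The first analyzes five small
arrangements of robots, called cells. The second assembles cells into tiles that all
operate in 20 steps. The third uses tiles to build a circuit with feedback. We work in
$\mathbb{Z}^2$ and cut out a finite environment at the end.

Every robot has a {\bf home} square. Two kinds of component recur.

\begin{itemize}
\item A {\bf block} consists of four robots filling a $2\times2$ set of squares. Each
has at least two neighbours at all times, so a block never moves.
\item A {\bf relay} is a robot with a home $p$ and a designated unit vector $u$. It
{\bf fires} at time $t$ if it is at $p+u$ at time $t$. If it is at home and its only
neighbour is at $p-u$, it fires one step later. If its only neighbour is then at
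$p+2u$, it is home again after one more step.
\end{itemize}

\noindent
Thus, along a line of relays with direction $u$ and homes $p,p+2u,p+4u,\ldots$, a firing
advances by one relay per step and leaves the line as it found it. Homes and directions
are only bookkeeping; every robot runs $\rho$.

A {\bf cell} is a translate of $[-6,6]^2$ by a vector in $12\mathbb{Z}^2$, and its
{\bf interior} is the corresponding translate of $[-5,5]^2$. Some sides of a cell are
inputs and some are outputs. The midpoint of each such side is the home of a relay
called a {\bf port}, directed inwards at an input and outwards at an output. The other
robots of the cell are {\bf internal}. We use the following cells and their rotations
and reflections.

\begin{itemize}
\item {\bf Wire} (input west, output east): eastward relays at $(x,0)$ for
$x=-4,-2,0,2,4$.
\item {\bf Sink} (input west): the block $\{-4,-3\}\times\{0,1\}$.
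\item {\bf Fork} (input west, outputs east and south; Figure~\ref{FigFork}): eastward
relays at $(-4,0)$, $(-2,0)$, $(4,0)$; southward relays at $(0,-2)$, $(0,-4)$; a robot
$\alpha$ at $(0,0)$; a robot $\beta$ at $(2,-1)$; and the blocks $\{1,2\}\times\{1,2\}$
and $\{3,4\}\times\{-3,-2\}$.
\item {\bf Delay} (input west, output east): the internal robots of a fork, with the
two southward relays replaced by the block $\{-1,0\}\times\{-3,-2\}$.
\item {\bf Junction} (inputs west and south, outputs east and north): eastward relays
at $(\pm2,0)$, $(\pm4,0)$; northward relays at $(0,\pm2)$, $(0,\pm4)$; and a centre
robot at $(0,0)$.
\end{itemize}

\begin{figure}[t]
\centering
\begin{minipage}{3.2in}
\begin{verbatim}
y =  2   . . . . . . . # # . . . .
y =  1   . . . . . . . # # . . . .
y =  0   p . o . o . a . . . o . p
y = -1   . . . . . . . . b . . . .
y = -2   . . . . . . o . . # # . .
y = -3   . . . . . . . . . # # . .
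y = -4   . . . . . . o . . . . . .
y = -5   . . . . . . . . . . . . .
y = -6   . . . . . . p . . . . . .
\end{verbatim}
\end{minipage}
\caption{The fork at rest, for $-6\leq x\leq 6$. Every symbol other than a dot is a
robot running $\rho$: {\tt p} is a port, {\tt o} an internal relay, {\tt \#} a member
of a block, and {\tt a} and {\tt b} are $\alpha$ and $\beta$.}
\label{FigFork}
\end{figure}

Give each robot a {\bf territory}. This is its home for a member of a block,
$\{p,p+u\}$ for a relay, $\{0,1\}\times\{-1,0\}$ for $\alpha$, $\{2,3\}\times\{-1,0\}$
for $\beta$, and $\{(0,0),(1,0),(0,1)\}$ for the centre of a junction. The coordinates
above show that:

\begin{quote}
$(\ast)$ Territories are pairwise disjoint. In the coordinates of a cell, every
territory square of that cell outside $[-4,4]^2$ lies on an axis.
\end{quote}

\begin{lemma}
\label{LemCell}
Consider a cell in isolation, with all robots at home except for input ports at the
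moments when they are made to fire, and follow each output port until it fires. If no
input fires, nothing moves. Otherwise:
\begin{enumerate}
\item If the input of a wire fires at time $t$, its output fires at $t+6$.
\item If the input of a sink fires, no internal robot moves.
\item If the input of a fork or delay fires at time $t$, all its outputs fire at $t+8$.
\item If just one input of a junction fires, or the two fire two steps apart, then each
      input firing is followed six steps later by a firing of the opposite output. If
      both fire at time $t$, no output fires and all robots are home at $t+3$.
\end{enumerate}
An input port is home one step after it fires, and all internal robots are home when
the last output fires. Every robot stays in its territory, and no robot ever has
exactly two neighbours that are on opposite sides of it.
\end{lemma}

\begin{proof}
At rest, robots outside blocks have no neighbours, so nothing moves. Take $t=0$.
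Part (1) is the behaviour of a line of relays: the relays with homes
$(-6,0),(-4,0),\ldots,(6,0)$ fire at times $0,1,\ldots,6$. In part (2), the only
neighbour of the port at $(-5,0)$ is at $(-4,0)$, so the port goes home.

For part (3), the relays with homes $(-4,0)$ and $(-2,0)$ fire at times 1 and 2. The
following table gives the positions of $\alpha$ and $\beta$ from then on, with
\emph{all} their neighbours. Each row follows from the one before by the rule $\rho$.

\begin{center}
\begin{tabular}{c|cc|cc}
time & $\alpha$ & neighbour & $\beta$ & neighbour \\ \hline
2 & $(0,0)$  & $(-1,0)$, relay   & $(2,-1)$ & none \\
3 & $(1,0)$  & $(1,1)$, block    & $(2,-1)$ & none \\
4 & $(1,-1)$ & $(2,-1)$, $\beta$ & $(2,-1)$ & $(1,-1)$, $\alpha$ \\
5 & $(0,-1)$ & $(0,-2)$          & $(3,-1)$ & $(3,-2)$, block \\
6 & $(0,0)$  & none              & $(3,0)$  & $(4,0)$, relay \\
7 & $(0,0)$  & none              & $(2,0)$  & $(2,1)$, block \\
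8 & $(0,0)$  & none              & $(2,-1)$ & none
\end{tabular}
\end{center}

\noindent
At time 2 the relay at $(-1,0)$ has $\alpha$ as its only neighbour, and so goes home.
At time 6 the relay at $(4,0)$ has $\beta$ as its only neighbour. It fires at time 7,
and at time 8 it is home and the east port fires. In a fork, the relay at $(0,-2)$ has
$\alpha$ as its only neighbour at time 5. Hence it, the relay with home $(0,-4)$, and
the south port fire at times 6, 7, and 8. In a delay, the robot at $(0,-2)$ belongs to
a block and stays.

For part (4), robots on different axes of a junction cannot be adjacent unless one is
at the origin. A single firing therefore travels as in a wire, with the centre acting
as a relay. The centre is touched at time 2, is away at time 3, and is home at time 4.
If the other input fires at time 2, its firing first touches the centre at time 4.
The centre then has just that one neighbour, so the second firing also travels as in a
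wire. If both inputs fire at time 0, then at time 2 there are robots at $(-1,0)$ and
$(0,-1)$. Each has the centre as its only neighbour and goes home, while the centre has
two neighbours and stays.

In these traces all robots stay in their territories. A member of a block always has
two neighbours in perpendicular directions, as does the centre at the moment just
described. In every other case a robot has at most one neighbour.
\end{proof}

A {\bf tile} is a $3\times3$ array of cells whose four corner cells are empty. The tile
at position $(x,y)$ is centred at $(36x,36y)$. Where an output side of one cell is an
input side of another, the two share a single port. We use the following tiles and
their rotations and reflections. In the table, the west and east cells take their input
from the west, and the centre cell is oriented as in its definition. The south cell of
a branch takes its input from the north. The south and north cells of the other tiles
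take their input from the south.

\begin{center}
\begin{tabular}{l|ccccc}
tile & west & south & centre & east & north \\ \hline
{\bf branch}   & wire  & wire or sink & fork     & wire or sink & empty \\
{\bf crossing} & delay & wire         & junction & wire         & delay \\
{\bf gate}     & wire  & wire         & junction & delay        & sink
\end{tabular}
\end{center}

\noindent
Each tile has an intended Boolean function. A branch copies its west input to its
outputs, which may be any subset of $\{\mbox{east},\mbox{south}\}$. Branches thus
include straight segments, turns, and dead ends. A crossing copies west to east and
south to north. A gate with west input $a$ and south input $b$ has the single output
$a\wedge\neg b$, on the east.

A {\bf network} is a finite set of tiles at distinct positions in which every input side
is an output side of an adjacent tile and conversely, except for one {\bf open} output
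that faces a position with no tile. We call these sides {\bf edges}. A {\bf state}
assigns a bit to each edge, and an edge with bit 1 carries a {\bf pulse}. In one
{\bf tick}, every tile sets its output bits to its function of the previous input bits.
A state is {\bf represented} by the configuration in which the ports on edges with
pulses are firing and all other robots are at home. Let $p^*$ be the square that the
open port occupies when it fires.

\begin{lemma}
\label{LemTile}
Suppose that a network is started in a state from which the open edge carries a pulse
at no more than one tick. Start the robots in the configuration representing that
state. Then for every $j\geq0$ the configuration at time $20j$ represents the state at
tick $j$, except that the open port remains on $p^*$ once it has fired. At all times,
every robot is in its territory and no robot has exactly two neighbours that are on
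opposite sides of it. In particular, there are no collisions.
\end{lemma}

\begin{proof}
It suffices to treat one tick, starting at time 0. Chaining the statements of
Lemma~\ref{LemCell} gives a schedule for each tile.

\begin{itemize}
\item In a branch, a pulse enters the fork at time 6 and leaves it at 14. Each copy
leaves the tile at 20 or is absorbed by a sink by time 15.
\item In a crossing, a pulse from the south enters the junction at time 6, leaves it at
12, and leaves the tile at 20. A pulse from the west enters the junction at time 8,
leaves it at 14, and leaves the tile at 20. If both are present, they enter the junction
two steps apart and both pass.
\item In a gate, pulses enter the junction at time 6, and annihilate if both are
present. A lone pulse from the south is absorbed by time 13. A lone pulse from the west
enters the delay at time 12 and leaves the tile at 20.
\end{itemize}

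\noindent
So at time 20 the scheduled configuration represents the next state.

We check that these schedules, taken together, obey $\rho$. Squares in the interiors of
different cells are never adjacent, and by $(\ast)$ the only boundary squares ever
occupied are the homes of ports. A port at home can therefore have a neighbour only
on the square behind it, as the square ahead is in its own territory. This happens
precisely one step before the port is scheduled to fire. A port inside a tile is
scheduled to fire at most once. A port between tiles can fire only at times 0 and 20,
and is home at the times in between. Thus every port is home when the cell behind it
needs it, and every robot in the interior of a cell has the neighbours it has in
Lemma~\ref{LemCell}.

The open port is the one exception. After it fires, it lies in an empty tile position
with no neighbours, and it stays there. Its absence from home has no effect, because no
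second pulse arrives.
\end{proof}

We now build circuits with feedback. A NOR circuit has its nodes listed in topological
order, and each of its gates computes the negated disjunction of one or two earlier
nodes. Its size is its number of nodes, including inputs.

\begin{lemma}
\label{LemLoop}
Let a NOR circuit of size $s$ compute $F_1,\ldots,F_k,G:\{0,1\}^k\to\{0,1\}$. Let
$m_1,\ldots,m_k$ be positive integers, and let bits $z_i(n)$ be given for
$0\leq n<m_i$. Define $z(n)=(z_1(n),\ldots,z_k(n))$ for all $n\geq0$ by
\[
z_i(n+m_i)=F_i(z(n)).
\]
From these data one can construct, in logarithmic space, a network and an initial state
that satisfy the hypothesis of Lemma~\ref{LemTile}, and a blank environment $E$
containing the network, such that:
\begin{enumerate}
\item $E$ has $O(s)$ rows and $O(s\max_i m_i)$ columns, and no robot ever occupies a
      border square of $E$.
\item $p^*$ is occupied at some time if and only if $G(z(n))=1$ for some $n$. In that
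      case the team eventually comes to rest with $p^*$ occupied.
\item If $G(z(0))=1$, then $p^*$ is occupied before time $|E|$.
\end{enumerate}
\end{lemma}

\begin{proof}
By adding negations and double negations, we may assume that there are distinct gates
$o_0,o_1,\ldots,o_k,g$ computing $\neg G,F_1,\ldots,F_k,G$. This changes $s$ by a
constant factor. Number the nodes $1,\ldots,s$ in topological order, with the inputs
first. Number the arcs $1,\ldots,X-1$ in nondecreasing order of the node that they
enter. Throughout this proof, coordinates are tile positions.

\smallskip\noindent
{\em The array.} In the rectangle $[0,X]\times[0,s]$, lay out the following lines.
\begin{itemize}
\item A {\bf clock line} enters $(0,0)$ from the west, turns north, and runs up
column 0 to $(0,s)$. It sends a copy east at $(0,j)$ for each gate $j>k$.
\item For each node $j$, a line runs east along row $j$. If $j\leq k$ it enters $(0,j)$
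from the west, and if $j>k$ it starts with the copy of the clock at $(0,j)$. It leaves
$(X,j)$ to the east if $j\in\{o_0,\ldots,o_k,g\}$, and has a dead end there otherwise.
\item If arc number $x$ goes from node $i$ to node $j$, then row $i$ sends a copy north
at $(x,i)$. This copy runs up column $x$ into the south input of a gate tile at $(x,j)$.
\end{itemize}
All other meetings of lines use crossing tiles. The east output of $(X,g)$ is the open
edge.

Say that a pulse on an input edge of the array tile $(x,y)$ at tick $t+x+y$ belongs to
{\bf wave} $t$. All lines in the array run east or north. Hence pulses keep their wave
while in the array, and pulses that meet in a tile belong to the same wave. Suppose that
in wave $t$ the clock bit is 1 and the bits entering rows $1,\ldots,k$ form the vector
$z$. The row of a gate $j$ starts with bit 1, and this bit survives exactly when all
arcs entering $j$ carry 0. The columns of those arcs lie west of the columns of the
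arcs leaving $j$. By induction on $j$, row $j$ delivers the value of node $j$ on input
$z$ to each arc leaving $j$ and to column $X$. If instead the clock bit is 0, no gate
row carries a pulse in that wave.

\smallskip\noindent
{\em The return lines.} Put $m_0=1$, $H=s+1$, and
\[
D=2(X+H+k+3), \qquad a_i=m_iD/2-H-i-1 \quad (0\leq i\leq k).
\]
Then $a_i\geq X+2$, and the $a_i$ are distinct because they are distinct modulo $D/2$.
Return line $i$ continues row $o_i$ and leads back into row $i$ along straight segments
through the positions
\[
(X+1,o_i),\;(a_i,o_i),\;(a_i,H+i),\;(-i-1,H+i),\;(-i-1,i),\;(0,i).
\]
Among all the return lines, no two horizontal segments share a row and no two vertical
segments share a column. The lines therefore meet only in pairs, at right angles and
away from their corners, and we put crossing tiles at those positions. They avoid
$(X+1,g)$, and line $i$ meets the array only at $(0,i)$. We have thus defined a network.

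A pulse entering $(X+1,o_i)$ enters $(0,i)$ after
\begin{align*}
\lambda_i &= (a_i-X-1)+(H+i-o_i)+(a_i+i+1)+H+(i+1)\\
          &= m_iD+i-(X+1+o_i)
\end{align*}
ticks. A pulse leaving row $o_i$ in wave $t$ enters $(X+1,o_i)$ at tick $t+X+1+o_i$.
It therefore re-enters the array on row $i$ in wave $t+m_iD$.

\smallskip\noindent
{\em The initial state.} Put $z_0(0)=1$. For $0\leq i\leq k$ and $0\leq n<m_i$, place
the bit $z_i(n)$ on the edge of return line $i$ that is $nD+i$ ticks before the west
edge of $(0,i)$. This edge exists, since $X+1+o_i<D$ gives $(m_i-1)D+i<\lambda_i$. The
bit enters the array in wave $nD$. All other edges get bit 0. We note for later use that
$z_i(0)$ lies on the west edge of tile $(-i,i)$, which is directed east.

\smallskip\noindent
{\em Correctness.} No tile produces a pulse unless it receives one, so only the waves
$0,D,2D,\ldots$ contain pulses. The bit entering row $i$ in wave $nD$ is the initial bit
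$z_i(n)$ if $n<m_i$, and otherwise is the bit that left row $o_i$ in wave $(n-m_i)D$.
By induction on $n$, if $G(z(n'))=0$ for all $n'<n$, then wave $nD$ has clock bit 1 and
input $z(n)$, and it delivers $G(z(n))$ to the open edge.

If $G(z(n))$ is never 1, the open edge never carries a pulse. Otherwise, let $n$ be least
with $G(z(n))=1$. Wave $nD$ sends a pulse to the open edge and none along return line 0.
Wave $(n+1)D$ then has clock bit 0 and sends out no pulses, so the same holds for all
later waves. The open edge thus carries exactly one pulse, and after finitely many ticks
no pulses remain. Lemma~\ref{LemTile} now gives (2), since $p^*$ lies only in the
territory of the open port.

Let $E$ be the bounding rectangle of the tiles, enlarged by one square on each side. The
tiles lie in rows $0,\ldots,H+k$ and columns $-k-1,\ldots,\max_i a_i$, and $X,D=O(s)$.
This gives (1). If $G(z(0))=1$, then $p^*$ is occupied at time
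$20(X+1+g)<36^2(X+1)(s+1)\leq|E|$, which gives (3). Finally, the tile and the initial
bits at any position are determined by scanning the input and doing arithmetic on a
constant number of polynomially bounded integers. This takes logarithmic space.
\end{proof}

For Result A we keep the circuit fixed and store the tape of a Turing machine on the
return lines. This is what keeps the number of rows constant.

\resA

\begin{proof}
A configuration of a general instance consists of the square-types, the positions and
states of the robots, and the number of changes made so far. It has polynomially many
bits, say $b$. The run is deterministic, so it suffices to simulate it for $2^b$ steps,
checking for failure and for the target. Hence TeamEnvVer is in $\PSPACE$.

For hardness we prove a statement that will be used again:

\begin{quote}
$(\dagger)$ For every language $\mathcal{L}$ decidable in linear space, there is a
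logspace reduction from $\mathcal{L}$ to instances of the stated kind with $O(1)$ rows
and $O(\ell)$ columns, where $\ell$ is the input length and the constants depend only on
$\mathcal{L}$.
\end{quote}

\noindent
Fix a deterministic one-tape machine for $\mathcal{L}$ that works on a tape of
$N=O(\ell)$ cells, $N\geq3$, whose first and last cells are blank and are never visited.
Let halting configurations repeat forever. Write each configuration as a word of length
$N$ over a fixed alphabet $\Sigma$, attaching the machine's state to the scanned symbol.
Concatenate the successive configurations into one sequence
$\sigma_0\sigma_1\sigma_2\cdots$. The next content of a tape cell is determined by the
current contents of that cell and the two cells beside it. So there is a fixed map
$\varphi:\Sigma^3\to\Sigma$ with
\[
\sigma_{n+N+1}=\varphi(\sigma_n,\sigma_{n+1},\sigma_{n+2}) \qquad (n\geq0).
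\]
This also holds when the triple straddles two configurations. In that case the symbol
taken from the other configuration is an unscanned blank, exactly as if the tape were
one cell longer.

Encode $\Sigma$ in binary, and let $z(n)$ encode $(\sigma_n,\sigma_{n+1},\sigma_{n+2})$.
Let $F(a,b,c)=(b,c,\varphi(a,b,c))$. Put $m_i=1$ for the bits of the first two symbols
and $m_i=N-1$ for the bits of the third. Then $z_i(n+m_i)=F_i(z(n))$ for all $i$ and
$n$. The initial values are the bits of $\sigma_0,\ldots,\sigma_N$, that is, of the
initial configuration followed by one blank. Let $G(a,b,c)=1$ exactly when $a$ carries
the accepting state. The machine accepts if and only if $G(z(n))=1$ for some $n$.

The circuit for $F$ and $G$ does not depend on the input. Lemma~\ref{LemLoop} therefore
gives $(\dagger)$, with target square $p^*$. The further properties in the statement
follow from Lemmas~\ref{LemTile} and~\ref{LemLoop}, since every territory fits in a
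$2\times2$ set of squares.

Padding any $\PSPACE$-complete language gives one that is decidable in linear space.
Applying $(\dagger)$ to it proves the result. Empty rows can be added to the
environment, so every sufficiently large constant $w$ works.
\end{proof}

The hardness proof in part (2) of the next result encodes truth assignments by residues
modulo primes, a device due to Stockmeyer and Meyer \cite{SM73}.

\resB

\begin{proof}
Part (3) follows from Result A, as a controller may ignore distant squares.

Let $r=0$. Until the run fails, the environment is unchanged and the action of each
robot depends only on the square it occupies. Robot $i$ therefore follows the iterates of
a map $f_i:E\to E$. (Put $f_i(p)=p$ if the action at $p$ fails regardless of the other
robots.) Its trajectory enters a cycle of length at most $|E|$ within $|E|$ steps.
Every failure is determined by the current positions of one robot or of one pair of
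robots, and a pair takes every joint position that it will ever take within $|E|^2$
steps. Simulate the team for $|E|^2+2$ steps, and answer accordingly if it meets the
target or fails. If it does neither, then it never fails.

Suppose that $\tau\leq3$. Each robot has at most three different actions, so there is a
direction in which it never moves, say north. Its cycle then contains no southward move
either, and so lies within one row. A cycle of unit steps through distinct squares of
one row has length at most two. From time $|E|$ on, the configuration of the team thus
repeats every two steps, and the simulation has already seen every configuration. This
proves (1).

For arbitrary $\tau$, the configuration is periodic from time $|E|$ on, with period at
most $|E|^{|T|}$. Guess a time $t\leq|E|+|E|^{|T|}$ in binary, compute each robot's
position at time $t$ from its cycle, and check the target. This puts the problem in $NP$.

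For hardness, use four square-types, one for each compass direction, and one controller
that steps in the direction named by the current square. Take a 3SAT formula with
variables $u_1,\ldots,u_n$, and let $\pi_1,\ldots,\pi_n$ be the first $n$ primes. For an
integer $j\geq0$, let $A_j$ be the assignment in which $u_i$ is true exactly when $\pi_i$
divides $j$. Every assignment is $A_j$ for some $j$.

For a clause $c$, let $\ell_c$ be the product of the primes of its variables. This number
is polynomially bounded, and whether $A_j$ satisfies $c$ depends only on $j$ modulo
$\ell_c$. Create a rectangle with two rows and $\ell_c$ columns whose square-types form a
clockwise cycle of length $2\ell_c$, and choose a square $p_c$ in it. For each
$0\leq j<\ell_c$ such that $A_j$ satisfies $c$, place a robot $2j$ steps before $p_c$ on
the cycle. Form $E$ by putting these rectangles side by side. Robots on a cycle remain an
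even number of steps apart, so the run never fails. The square $p_c$ is occupied at time
$t$ if and only if $t$ is even and $A_{t/2}$ satisfies $c$. Hence all the squares $p_c$
are occupied at some common time if and only if the formula is satisfiable.
\end{proof}

\resC

\begin{proof}
A configuration of RepVer is a bitmap of $|E|$ bits. Simulation for $2^{|E|}$ steps gives
both upper bounds.

By the space hierarchy theorem \cite[Section 9.1]{Sip13}, some language $\mathcal{L}$ is
decidable in space $O(\ell)$ but not in space $o(\ell)$. Take $w$ large enough that
$(\dagger)$ reduces both $\mathcal{L}$ and 3SAT, which is also decidable in linear space,
to RepVer. These reductions have $|E|=O(\ell)$. Given an algorithm for RepVer that uses
space $o(|E|)$, we could decide $\mathcal{L}$ in space $o(\ell)+O(\log\ell)$ by
recomputing bits of the reduced instance on demand. This is a contradiction.

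The Exponential Time Hypothesis implies that 3SAT with $m$ clauses cannot be solved in
time $2^{o(m)}$ \cite{IPZ01}. Such a formula can be written in $O(m\log m)$ bits, so it
reduces to an instance with $|E|=O(m\log m)$. A running time of $2^{o(|E|/\log|E|)}$ on
that instance would be $2^{o(m)}$.
\end{proof}

In the design problems, we must also rule out teams that reach the target in unintended
ways.

\resD

\begin{proof}
In (1) and (2) there are at most $2^5$ candidate controllers, and each can be tested by
simulation. In (3) we can guess the controller of each robot and simulate for polynomially
many steps. This gives the upper bounds.

\smallskip\noindent
{\em Team design with $h=1$.} With library $\{\rho\}$ there is only one possible team, so
hardness in (1) is Result A. For (2), we reduce from the circuit value problem, which is
$P$-complete under logspace reductions \cite{Lad75}. Rewrite the given circuit with NOR
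gates, and apply Lemma~\ref{LemLoop} with $G$ the function it computes, $F$ the identity,
all $m_i=1$, and $z(0)$ the given input. If the circuit has value 0, then $p^*$ is never
occupied. If it has value 1, then $p^*$ is occupied before time $|E|$.

\smallskip\noindent
{\em Controller design.} Take either instance above, with environment
$[x_0,x_1]\times[y_0,y_1]$, and let $d=5$. Enlarge the environment by six squares on each
side. For $j=3$ and $j=4$, add robots at
\[
(x_1+j,y_0),\quad (x_0-j,y_0),\quad (x_0,y_1+j),\quad (x_0,y_0-j).
\]
Add to the target the four squares obtained by putting $j=5$. Under $\rho$, the new robots
move in the first step to the squares with $j=2$ and $j=5$, and never have a neighbour
again. So $\rho$ performs the new task exactly when it performs the old one, and at the
same time.

Conversely, for each compass direction, one of the new target squares lies farther in
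that direction than every initial position. A successful controller must therefore contain
all four moving transitions of $L_\rho$. With or without the default transition, its run
then agrees with that of $\rho$ until it fails. Hence some controller succeeds if and only
if $\rho$ does. This completes (1) and (2).

\smallskip\noindent
{\em Team design with $h=2$.} Let $G$ be the function computed by a given 3SAT formula on
$k$ variables. Build the network of Lemma~\ref{LemLoop} with $F$ the identity and all
$m_i=1$, but start every robot at home. For $0\leq i\leq k$, call the port on the west
edge of tile $(-i,i)$ {\bf selector} $i$. Add one extra robot immediately north of each
selector and one immediately south. Let $E_I$ be the set of all these positions, and let
the target square be $p^*$.

Consider any assignment of $\rho$ and $\rho'$ to the robots. At time 0, a selector has
neighbours exactly to its north and south. It therefore steps east, and so fires, if and
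only if it runs $\rho'$. Each extra robot has its selector as its only neighbour, and moves
to distance two from the selector's home along the cell boundary. By $(\ast)$, this square
is not in or adjacent to any territory. Nothing else moves.

At time 1 the robots of the network thus represent a state in which the designer has chosen
the bits $z_0(0),\ldots,z_k(0)$ and all other bits are 0. If $z_0(0)=0$, no wave has a clock
pulse and the open edge never carries a pulse. If $z_0(0)=1$, this is the initial state of
Lemma~\ref{LemLoop}. In both cases Lemma~\ref{LemTile} describes the run under $\rho$ from
time 1 on. In that run the extra robots have no neighbours, and the one view on which
$\rho$ and $\rho'$ differ never occurs. So it is also the run of the chosen team.

It follows that $p^*$ is ever occupied if and only if $z_0(0)=1$ and $G(z(0))=1$, and in
that case it is occupied by time $|E|$. The controllers of the extra robots are irrelevant,
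so they can be chosen to ensure that both $\rho$ and $\rho'$ are used. Hence a successful
team exists if and only if the formula is satisfiable.
\end{proof}

The last result follows from Result A, with a padding argument for sense (1).

\resE

\begin{proof}
An algorithm of type (2) puts RepVer in $BPP$. An algorithm of type (3), restarted
whenever it exceeds its polynomial time bound, puts RepVer in $ZPP$. Both classes are
contained in $\PSPACE$ and closed under polynomial-time many-one reductions, so Result A
gives the stated equalities.

Now suppose that a polynomial-time algorithm errs on at most $e(m)$ inputs of each length
$m$, where $e$ is a polynomial. Take an instance produced by the reduction of Result A, and
let $n$ be its number of columns. Append $2n+2$ columns on the east, and place new robots on
any subset of the squares $(n+2j,2)$, $1\leq j\leq n$. The original robots never leave the
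first $n$ columns. The new robots therefore never have neighbours, never move, and do not
affect the answer. We obtain $2^n$ instances with the same answer and the same length
$m=O(n)$. For all large $n$ we have $2e(m)+1\leq2^n$. Running the algorithm on $2e(m)+1$ of
these instances and taking the majority gives the correct answer in polynomial time. Hence
$P=\PSPACE$.
\end{proof}

\end{document}
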